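\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fO}{\mathcal{O}}

\title{Simpler and faster exact algorithms for optimal discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{optimal discretization problem} we are given $n$ distinct points in the plane, each red or blue, and we look for the fewest horizontal and vertical lines that separate every red point from every blue point. Kozma and Tan [IPEC 2026] solved it in time $\fO(1.9602^n)$. For \emph{point separation}, where all pairs of points must be separated, they obtained time $\fO(1.8899^n)$.

We give a short proof of both results, with the better bound $\fO(1.8393^n)$. It rests on one observation: apart from lines that can be read off the input, some optimal solution never uses three consecutive horizontal positions. An independent and slightly longer argument gives time $\fO(1.4143^n)$ for both problems. The algorithms are deterministic, use polynomial space, and allow points to share a coordinate.
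\end{abstract}

\section{Introduction}

Let $R$ and $B$ be disjoint sets of red and blue points in the plane, with $n=|R|+|B|$. The \emph{optimal discretization} problem asks for a smallest set of axis-parallel lines, none passing through an input point, such that no cell of the resulting grid holds both colors. In the language of machine learning, the lines are thresholds for rounding two numerical features without confusing two classes.

The problem is NP-hard~\cite{CN98} and APX-hard, and it has a polynomial-time $2$-approximation~\cite{CDKW05}. Bonnet, Giannopoulos, and Lampis~\cite{BGL19} solved it in time $9^{\min\{|R|,|B|\}}\cdot n^{\fO(1)}$. Kratsch, Masa\v{r}\'{i}k, Muzi, Pilipczuk, and Sorge~\cite{KMMPS21} solved it in time $2^{\fO(k^2\log k)}\cdot n^{\fO(1)}$, where $k$ is the number of lines.

In terms of $n$ alone, the baseline is $2^n\cdot n^{\fO(1)}$: try every set of horizontal lines and add the vertical lines greedily. Kozma and Tan~\cite[Theorem~1]{KT26} improved this to $\fO(1.9602^n)$. The arXiv version of their paper simplifies the conference version using an idea credited to G\"unter Rote, and contains the simplest earlier proof we know of. Our main purpose is to give a simpler proof of their theorem. It also yields a smaller base.

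\begin{theorem}\label{thm1}
Optimal discretization of $n$ points in the plane is solvable deterministically in $\fO(1.8393^n)$ time and polynomial space.
\end{theorem}

If every point has its own color, we obtain the \emph{point separation} problem, for which Kozma and Tan proved the bound $\fO(1.8899^n)$~\cite[Theorem~2]{KT26}. Our proof works for any number of colors, so it implies this result too. With a little more work we can do considerably better for both problems.

\begin{theorem}\label{thm2}
Optimal discretization and point separation of $n$ points in the plane are solvable deterministically in $2^{n/2}\cdot n^{\fO(1)}\subseteq\fO(1.4143^n)$ time and polynomial space.
\end{theorem}

A reader who wants only the short proof of the Kozma--Tan bounds can stop after \S\,\ref{sec2}.

\paragraph{Further related work.}
Separating two points means stabbing the rectangle they span, so both problems are instances of \emph{rectangle stabbing}. That problem is W[1]-hard in the number of lines~\cite{DFRS12}; see~\cite{Chu26} for a recent parameterized approximation. Bonnet et al.~\cite{BGL19} cut the plane into strips at the points of one color, note that an optimal solution has at most two lines per strip, and guess the number of lines in each strip. Kratsch et al.~\cite{KMMPS21} make a similar guess for the strips of an approximate solution. Our proof of Theorem~\ref{thm2} starts with a coarse guess of the same kind.

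\paragraph{Overview of our approach.}
Kozma and Tan call a line of a solution \emph{free} if it is the only separator of at least two red--blue pairs. They show by a charging scheme that one orientation has at most $0.4n$ free lines. They then move the solution into a canonical position, prove by induction that the other lines can be recovered from the free ones, and count the candidates with an entropy estimate.

We keep two ingredients of their paper. One is the baseline algorithm. The other is an exchange used in the proof of~\cite[Lemma~6]{KT26}: a horizontal line needed for only one pair can be traded for a vertical line, unless the pair is vertically aligned. Our observation is that the middle one of three consecutive horizontal lines is always needed for at most one pair, and that this pair is known in advance. It therefore suffices to enumerate binary strings without three consecutive ones. The charging scheme, the comparison of the two orientations, the canonical position, and the recovery procedure all become unnecessary.

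For Theorem~\ref{thm2} we guess, for every second point in the vertical order, whether a horizontal line passes next to it. Whether the line passes above or below matters only for pairs containing that point, so this choice can be left to a dynamic program.

\section{Algorithm for optimal discretization}\label{sec2}

Let $P$ be a set of $n$ distinct colored points in the plane, with any number of colors. As in~\cite{KT26}, a pair of points is \emph{colorful} if their colors differ. We identify an axis-parallel line with its coordinate. A \emph{solution} $(H,V)$ consists of sets of horizontal and vertical lines that avoid $P$, such that the points of each colorful pair lie on opposite sides of some line. Solutions exist because the points are distinct. A solution is \emph{optimal} if its \emph{size} $|H|+|V|$ is minimum.

Number the points $p_1,\dots,p_n$ so that their $y$-coordinates satisfy $y_1\le\dots\le y_n$, breaking ties arbitrarily. Whenever $y_i<y_{i+1}$, let $h_i$ be the horizontal line at height $(y_i+y_{i+1})/2$; otherwise $h_i$ does not exist. For $a<b$,
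\begin{equation}\label{eq:sep}
h_i \text{ separates } p_a \text{ from } p_b \quad\Longleftrightarrow\quad a\le i<b .
\end{equation}
A horizontal line that avoids $P$ and separates some pair separates the same pairs as some $h_i$. We therefore consider only the horizontal lines $h_i$. Likewise, we consider only vertical lines midway between consecutive distinct $x$-coordinates.

\paragraph{Baseline algorithm.}
We need the textbook greedy algorithm for hitting intervals, which plays the same role in~\cite{KT26}. We include the proof for completeness.

\begin{lemma}\label{lem:greedy}
Given a finite set $Z\subset\mathbb{R}$ and a family of nonempty open intervals with endpoints in $Z$, we can find in polynomial time a smallest set meeting every interval. The set found consists of midpoints of consecutive elements of $Z$.
\end{lemma}

\begin{proof}
While some interval is not hit, select such an interval with the smallest right endpoint $z$, and hit it with the midpoint of $z$ and its predecessor in $Z$. An interval selected later ends at or after $z$ and misses this midpoint, so it starts at or after $z$. The selected intervals are thus pairwise disjoint, and no smaller set meets them all.
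\end{proof}

For a fixed $H$, the pair $(H,V)$ is a solution exactly when $V$ meets the open interval between the $x$-coordinates of each colorful pair not separated by $H$. If one of these intervals is empty, no such $V$ exists. Otherwise Lemma~\ref{lem:greedy}, with $Z$ the set of $x$-coordinates, finds a smallest $V$. We call this step \emph{completing} $H$. The baseline algorithm completes each of the at most $2^{n-1}$ sets $H$.

\subsection{A faster algorithm}

Call $h_i$ \emph{forced} if $p_i,p_{i+1}$ is a colorful pair with equal $x$-coordinates, and let $F$ be the set of forced lines. Only $h_i$ separates such a pair, so every solution has $F\subseteq H$.

\begin{lemma}\label{lem:three}
There is an optimal solution $(H,V)$ such that $H\setminus F$ contains no three lines of the form $h_{i-1},h_i,h_{i+1}$.
\end{lemma}

\begin{proof}
Take an optimal solution with the fewest horizontal lines, and suppose that $h_{i-1},h_i,h_{i+1}\in H\setminus F$. Delete $h_i$. By~\eqref{eq:sep}, a pair $p_a,p_b$ with $a\le i<b$ is still separated by $h_{i-1}$ if $a<i$, and by $h_{i+1}$ if $b>i+1$. This leaves only the pair $p_i,p_{i+1}$. If it is colorful, then its $x$-coordinates differ, since $h_i\notin F$, and we separate it by one vertical line. Otherwise we add nothing. We obtain a solution that is no larger and has fewer horizontal lines, a contradiction.
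\end{proof}

\begin{algorithm}[ht]
\caption{Search without three consecutive lines}\label{alg:main}
\KwIn{A set $P$ of $n$ colored points.}
\KwOut{An optimal solution $(H,V)$.}
\For{all binary strings $s_1\cdots s_{n-1}$ without three consecutive ones}{
  $H\leftarrow F\cup\{h_i : s_i=1 \text{ and } h_i \text{ exists}\}$\;
  complete $H$ to a solution $(H,V)$, if possible\;
}
\Return a smallest solution found\;
\end{algorithm}

Algorithm~\ref{alg:main} is correct: it tries the set $H$ of Lemma~\ref{lem:three}, and completing this set gives an optimal solution.

\paragraph{Analysis of the running time.}
Let $T(m)$ be the number of binary strings of length $m$ without three consecutive ones. For $m\ge3$, such a string is $0$, $10$, or $110$, followed by another such string. Hence
\[
T(m)=T(m-1)+T(m-2)+T(m-3),
\]
and $T(m)\in\fO(\tau^m)$, where $\tau=1.83928\ldots$ is the real root of $\tau^3=\tau^2+\tau+1$. The same recursion lists the strings in polynomial space, and each string takes polynomial time to generate and process. The total time is $\tau^n\cdot n^{\fO(1)}\subseteq\fO(1.8393^n)$. This proves Theorem~\ref{thm1}, and the same bound for point separation. \qed

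\section{Algorithm with one guess per two points}\label{sec3}

We now prove Theorem~\ref{thm2}. From \S\,\ref{sec2} we use only the setup and Lemma~\ref{lem:greedy}. The number of colors is again arbitrary.

The \emph{owner} of a line $h_i$ is whichever of $p_i,p_{i+1}$ has an even index. For even $j$, the \emph{band} of $p_j$ is the open interval $(y_{j-1},y_{j+1})$, where we set $y_{n+1}=y_n$. Every line $h_i$ lies in the band of its owner.

The algorithm guesses the set $A\subseteq\{p_2,p_4,\dots\}$ of owners of the horizontal lines in an optimal solution. Given $A$, the \emph{demands} of a set $S\subseteq P$ are the following open intervals:
\begin{itemize}
\item[(a)] the band of each point of $A\cap S$;
\item[(b)] the interval $(y_a,y_b)$, for each colorful pair $p_a,p_b\in S$ with $a<b$ such that no $p_j\in A$ has $a<j<b$.
\end{itemize}
Let $c_A(S)$ be the least number of horizontal lines meeting all demands of $S$, or $\infty$ if some demand is empty. Lemma~\ref{lem:greedy}, with $Z$ the set of $y$-coordinates, computes this number and the corresponding lines in polynomial time.

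A set $V$ of vertical lines partitions $P$ into $|V|+1$ sets, which we call its \emph{strips}. Define
\[
\operatorname{cost}_A(V)=|V|+\sum_{S\text{ strip of }V}c_A(S).
\]
Here each strip pays for its horizontal lines separately. Nevertheless, the minimum cost over all $A$ and $V$ equals the size of an optimal solution.

\begin{lemma}\label{lem:cost}
\leavevmode
\begin{enumerate}
\item[(i)] Given $A$ and $V$ with $\operatorname{cost}_A(V)<\infty$, we can find a solution of size at most $\operatorname{cost}_A(V)$ in polynomial time.
\item[(ii)] If $(H,V)$ is a solution and $A$ is the set of owners of the lines in $H$, then $\operatorname{cost}_A(V)\le|H|+|V|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each strip $S$ compute $c_A(S)$ lines meeting its demands, and let $H$ be the set of all these lines. Then $|H|+|V|\le\operatorname{cost}_A(V)$. Every point of $A$ lies in some strip, so by (a) its band contains a line of $H$.

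Let $p_a,p_b$, with $a<b$, be a colorful pair not separated by $V$. If some $p_j\in A$ has $a<j<b$, then $(y_a,y_b)$ contains the band of $p_j$. Otherwise $(y_a,y_b)$ is a demand of the strip containing the pair. In both cases $(y_a,y_b)$ contains a line of $H$, so $(H,V)$ is a solution.

(ii) For a strip $S$, let $H_S$ be the set of lines of $H$ whose owner lies in $S$. These sets partition $H$, so it suffices to show that $H_S$ meets every demand of $S$.

Each point of $A\cap S$ owns a line of $H_S$, and this line lies in its band. This covers (a). Now let $p_a,p_b\in S$ be as in (b). The pair is not separated by $V$, so it is separated by some $h_i\in H$, where $a\le i<b$. The owner $p_j$ of $h_i$ belongs to $A$ and satisfies $a\le j\le b$. The condition in (b) leaves only $j=a$ or $j=b$. Thus $p_j\in S$, and $h_i$ is a line of $H_S$ in $(y_a,y_b)$.
\end{proof}

For a fixed $A$, we minimize $\operatorname{cost}_A(V)$ by the standard dynamic program for cutting a sequence into segments. Let $x_1<\dots<x_m$ be the distinct $x$-coordinates, and let $P_{s,t}$ be the set of points with $x$-coordinate in $[x_s,x_t]$. Set $D(0)=0$ and, for $t=1,\dots,m$,
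\[
D(t)=\min_{1\le s\le t}\bigl(D(s-1)+1+c_A(P_{s,t})\bigr).
\]
The recurrence tries every choice of the last strip. By induction, $D(t)$ is the minimum of $\sum_S(1+c_A(S))$ over all partitions of $P_{1,t}$ into strips. There is one more strip than there are vertical lines, so $\min_V\operatorname{cost}_A(V)=D(m)-1$. Tracing back the minima gives a minimizing $V$.

The algorithm runs this program for every $A$, keeps a pair $(A,V)$ of least cost, and returns the solution given by Lemma~\ref{lem:cost}(i). By Lemma~\ref{lem:cost}(ii), this solution is optimal.

\paragraph{Analysis of the running time.}
There are $2^{\lfloor n/2\rfloor}$ sets $A$. Each needs $\fO(n^2)$ evaluations of $c_A$, hence polynomial time, and the space can be reused. Since $\sqrt2<1.4143$, this proves Theorem~\ref{thm2}. \qed

\section{Conclusions}

One exchange applied to three consecutive lines is enough to break the $2^n$ barrier for optimal discretization. Our proofs use the colors only to specify which pairs must be separated, so both algorithms also work for an arbitrary prescribed set of pairs among $n$ distinct points in the plane.

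We bypass the structural bounds of Kozma and Tan rather than reprove them. In particular, we do not narrow their gap between $0.3n$ and $0.4n$ for the number of free lines. We also leave open whether the base $\sqrt2$ can be lowered.

\end{document}
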